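# Scale Precision as the Price of Saving Bit Operations in Low-Bit Inner Products and Ternary SVD

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a lower bound on the bit operations of a linear mapping. It holds for every way of encoding the weights and the features separately, provided that each output is a scaled sum of integer products. Charge $pq+t\min(p,q)$ for a product of a $p$-bit and a $q$-bit integer whose scale has a $t$-bit mantissa, with $t=0$ for a power of two. Then an exact inner product of $n$ weights of $a$ bits with $n$ features of $b$ bits costs at least $nab$, less 12 per product. For independent standard Gaussian vectors and relative root-mean-square error $2^{-b}$, $b\ge5$, the cost is at least $n(b-5)^2/2$, less 14 per product. Both leading constants are attained when the words are wide, $t$ is a fixed integer multiple of the word width, and the inputs are many words long.

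We also apply the method to Ternary SVD (TSVD). For large $b$ and $N\ge nb^3$, approximating a random $N\times N$ matrix of rank $n$ to $b$ bits takes $\Theta(nb^2)$ terms if the scales are powers of two. With $t$-bit scales, $1\le t\le b$, it takes $nb^2/t$ terms, up to a factor $2^{O(1+\log^*t)}$.

## 1 Introduction

Most of the arithmetic in a neural network lies in its linear mappings. When the weights have $a$ bits and the features have $b$ bits, one multiplication is customarily charged $ab$ bit operations (Baskin et al. 2018; Zhang, Zhang, and Lew 2022). This is the cost of long multiplication. Bit-serial kernels (Zhou et al. 2016) and slicing schemes (Ozaki et al. 2012) pay it by multiplying the pieces of one operand with the pieces of the other.

Many methods try to pay less by changing the representation. Chen et al. (2023) proposed TSVD, which writes a weight matrix as $U\operatorname{diag}(S)V$ with ternary $U,V$ and real scales $S$. The same form is known as the semidiscrete decomposition (O'Leary and Peleg 1983), and several variants have appeared since (Riasanovsky and El Kazdadi 2024; Boža and Macko 2025; Reddy 2026). Other designs use powers of two as scales, so that scaling is only a shift (You et al. 2020; Rouhani et al. 2023). Chen et al. take the quadratic cost of multiplication as an assumption, and close by suggesting that further gains must come from a better coding of the feature map. This raises two questions. Can any coding beat the product of the two bit widths? And are the real scales left in TSVD needed?

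Existing bounds do not answer them. Ordentlich and Polyanskiy (2026a,b) study the storage needed for quantized matrix products with an unrestricted decoder, and that storage is linear in the number of accurate bits. Mazumder, Calotoiu, and Hoefler (2026) bound the number of low-precision products within a family of modular schemes. For unrestricted encoders, we know of no earlier lower bound that is superlinear in the bit width.

In this paper, we answer both questions for decoders that form a scaled sum of integer products. Our contributions are the following:

- We prove quadratic lower bounds with explicit constants, for arbitrary nonlinear encoders acting on whole vectors. They cover exact integer products and approximate Gaussian products with any covariances. For standard Gaussian inputs they also allow scales that depend on short data-dependent tags.
- We show that long scales do reduce the number of products. The reduction matches the lower bounds asymptotically for wide words, and up to a factor $2^{O(1+\log^*t)}$ for ternary operands.
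- We transfer the result to the TSVD of one random low-rank matrix, where $U$, $S$ and $V$ may all depend on the whole matrix.

## 2 Preliminary

### 2.1 Low-Bit Schemes and Ternary SVD

One output of a fully connected layer is $\langle x,y\rangle$, where $x\in\mathbb R^n$ is a row of weights and $y\in\mathbb R^n$ is a feature vector. A *scheme* with $K$ terms is a function

$$G(x,y)=\sum_{k=1}^K s_k\,u_k(x)\,v_k(y)+f(x)+g(y).\tag{1}$$

The operand $u_k$ takes values in a set of $2^{p_k}$ consecutive integers, and $v_k$ in a set of $2^{q_k}$ consecutive integers, where $p_k,q_k$ are positive integers. The real offsets $f,g$ allow for zero points. All these functions are measurable and otherwise arbitrary. They may rotate their input, quantize it jointly, look it up in a table, or be learned.

Each entry of $U\operatorname{diag}(S)V$ is a sum of the form (1), with ternary operands and no offsets. In lower bounds we count a ternary operand as having 2 bits.

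### 2.2 Hardware Cost of One Term

A scale has *length* $t$, for an integer $t\ge0$, if it equals $m2^j$ with integers $m,j$ and $|m|\le2^t$. The nonzero scales of length 0 are the signed powers of two. If $s_k$ has length $t_k$, we define

$$c_k=p_kq_k+t_k\min(p_k,q_k).\tag{2}$$

The first summand is the usual count of bit operations. The second is the extra cost that would arise if the scale were folded into the wider operand. Hardware can largely avoid it by adding up all the terms that share a scale before scaling. A lower bound on $\sum_kc_k$ therefore limits how much can be saved in that way.

We write $z_+=\max(z,0)$ and $\mathrm e(z)=e^{2\pi iz}$. Logarithms are in base 2, $\log^+z=\log\max(z,1)$, and $\log^*t$ is the number of logarithms needed to bring $t$ to at most 1.

## 3 Conservation of Bit Operations

**Theorem 1.** *Let $n,a,b$ be positive integers. If a scheme equals $\langle x,y\rangle$ for all $x\in\{0,\dots,2^a-1\}^n$ and $y\in\{0,\dots,2^b-1\}^n$, then*

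$$\sum_{k=1}^K(c_k+12)\ \ge\ nab.$$

**Remark 1.** Suppose that $p$ divides $a$ and $q$ divides $b$. Slicing the inputs gives $nab/(pq)$ terms with power-of-two scales. With such scales and operands of these widths, no encoding improves on slicing by more than a factor $1+12/(pq)$.

The proof (Sections S1.1 and S1.2) has three steps.

1. For each integer $j$, measure the complexity of the phase $\mathrm e(2^jG)$ by the logarithm of its factorization norm. This measure is subadditive in $G$, and encoding cannot increase it.
2. Sum the measure over all $j$. One term is invisible when $2^js_k$ is an integer, and nearly invisible when $2^js_k$ is tiny. Its total is less than $c_k+12$.
3. The phases of the inner product are Fourier matrices, and their total is at least $nab$.

The factorization norm is a standard tool in communication complexity (Linial and Shraibman 2009; Lee, Shraibman, and Špalek 2008). Subadditive measures of this kind have also been used to count quantum gates (Nielsen et al. 2003). A single frequency yields a bound linear in the bit width. The quadratic bound comes from the sum over dyadic frequencies.

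### 3.1 Approximate Linear Mapping

Let $x\sim\mathcal N(0,\Sigma_x)$ and $y\sim\mathcal N(0,\Sigma_y)$ be independent, and let $\sigma_1,\dots,\sigma_n$ be the singular values of $\Sigma_x^{1/2}\Sigma_y^{1/2}$. As in reverse water-filling, we parameterize the error by a level $\tau>0$:

$$D(\tau)=\sum_i\min(\sigma_i,\tau)^2,\qquad b_i=\log^+(\sigma_i/\tau).$$

Thus direction $i$ is kept to $b_i$ bits. The next theorem (proved in Section S1.3) shows that arithmetic is governed by the squares of these numbers.

**Theorem 2.** *In this setting, every scheme with $\mathbb E(\langle x,y\rangle-G)^2\le D(\tau)$ satisfies*

$$\sum_{k=1}^K(c_k+14)\ \ge\ \frac12\sum_{i=1}^n(b_i-5)_+^2 .$$

Nothing is lost as the dimension grows. Taking $\sigma_i=1$ and $c_k=4$ gives the following.

**Corollary 1.** *For independent standard Gaussian vectors in $\mathbb R^n$, a scheme with $K$ ternary terms and power-of-two scales has root-mean-square error at least $\sqrt n\,2^{-5-6\sqrt{K/n}}$.*

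### 3.2 Data-Dependent Scales

Practical formats attach scales to channels, tokens or blocks. To cover them, let each encoder also emit a *tag*, the two tags having $H$ bits in total. The output is now $\alpha G(x,y)$. The real gain $\alpha\ne0$, the scales and the offsets may depend arbitrarily on both tags, while $K,p_k,q_k,t_k$ stay fixed.

**Theorem 3.** *For independent standard Gaussian vectors in $\mathbb R^n$, every tagged scheme with mean squared error at most $n4^{-b}$ satisfies*

$$\sum_{k=1}^K(c_k+14)\ \ge\ \frac n2\Big(b-6-\frac Hn\Big)_+^2 .$$

The proof is in Section S1.4. One float32 gain per vector gives $H=64$. One 8-bit exponent per 32 input entries on each side gives $H/n=1/2$.

### 3.3 Connection with Winograd

Long scales realize the whole saving that the lower bounds allow. The construction (Section S1.5) applies the minimal filtering algorithm of Winograd (1980) to the digits of the operands.

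**Theorem 4.** *For every integer $w\ge1$ and every $\delta>0$ there is $C$ such that the following holds for integers $q\ge C$. Use only $q$-bit operands and scales of length $(w-1)q$, so that $c_k=wq^2$.*

1. *If $a,b\ge Cq$, there is an exact scheme as in Theorem 1 with $K\le(1+\delta)\,nab/(wq^2)$.*
2. *If every nonzero $b_i$ is at least $Cq$, there is a scheme as in Theorem 2 with $K\le(1+\delta)\sum_ib_i^2/(2wq^2)$.*

Hence both summands of (2) and the leading constants of Theorems 1 and 2 are sharp in this limit. Scales of length $t=(w-1)q$ divide the optimal number of products by $1+t/q$, asymptotically.

For ternary operands we obtain nearly the same tradeoff (proved in Section S1.6).

**Theorem 5.** *There is an absolute constant $C$ with the following property. For $0\le t\le\min(a,b)$, the least number $K$ of ternary terms with scales of length $t$ in an exact scheme as in Theorem 1 satisfies*

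$$\frac{nab}{2t+16}\ \le\ K\ \le\ C^{1+\log^*t}\,\frac{nab}{t+1}.$$

*The upper bound uses no offsets, and also holds for signed inputs.*

### 3.4 TSVD of a Single Matrix

A TSVD algorithm sees the whole matrix and has to fit only finitely many rows and columns, so the bounds above do not apply to it directly. Let $K_t(W,b)$ be the least inner dimension of ternary $U,V$, with scales $S$ of length $t$, such that

$$\|W-U\operatorname{diag}(S)V\|_F\le2^{-b}\|W\|_F .$$

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $W=XY^\top$, where $X,Y\in\mathbb R^{N\times n}$ have independent standard Gaussian entries and $1\le n\le N$. Let $b$ be an integer.*

1. *If $b\ge C$ and $N\ge nb^3$, then with probability at least $1-2^{-b}$, for all $0\le t\le b$,*
$$\frac{nb^2}{1000(t+1)}\ \le\ K_t(W,b)\ \le\ C^{1+\log^*t}\,\frac{nb^2}{t+1}.$$
2. *If $N\ge C$ and $b\ge20\log N$, then with probability at least $1-1/N$,*
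$$\frac{\min(nb^2,Nb)}{C\log^2N}\ \le\ K_0(W,b)\ \le\ C\min(nb^2,Nb).$$

The proof is in Section S1.7. For part 1, it shows that a short TSVD of the sample extends to a scheme on a sufficiently large part of Gaussian space.

**Remark 2.** In part 1, a real scale with $b$ bits of mantissa allows a nearly linear number of terms in $b$, whereas shifts force a quadratic number. The multiplications that TSVD keeps in $\operatorname{diag}(S)$ are therefore essential to its rank on low-rank matrices. For matrices of full rank, part 2 shows no quadratic penalty.

## 4 Numerical Illustration

Table 1 evaluates Theorem 1 on common integer formats. The counting bound uses only the fact that the operands must determine the input. These figures are computed from the formulas; we report no experiments on networks.

| Input bits | Operand bits | Counting bound | Theorem 1 | Slicing |
|---|---|---|---|---|
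| $16\times16$ | $4\times4$ | 4 | 9.14 | 16 |
| $16\times16$ | $8\times8$ | 2 | 3.36 | 4 |
| $32\times32$ | $8\times8$ | 4 | 13.47 | 16 |
| $64\times64$ | $16\times16$ | 4 | 15.28 | 16 |

*Table 1: Lower bounds on the terms per coordinate, $K/n$, for exact inner products with power-of-two scales, and the number used by slicing.*

## 5 Conclusion and Discussion

Among schemes of the form (1), the cost (2) cannot be coded away, apart from an additive constant per term. With shifts as scales, long multiplication is nearly optimal. Longer scales reduce the number of products, and Theorems 4–6 say by how much.

The results have limits. They concern a linear decoder for each output. Modular reconstruction (Ozaki, Uchino, and Imamura 2025) lies outside the model, as does the sharing of products between outputs in fast matrix multiplication. The upper bounds do not count the work of encoding. The Gaussian bounds say nothing at five bits of accuracy or fewer.

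### 5.1 Feature Map Coding and What Remains

For the feature map coding proposed by Chen et al., the consequence is that a new code with shifts as scales can save at most a constant factor on an exact integer layer. Within the form (1), any larger saving requires longer scales.

Three questions remain open. We do not know whether the constant 12 in Theorem 1 can be removed, whether the factor $C^{\log^*t}$ in Theorem 5 is needed, or whether $K_0(W,b)=\Theta(\min(nb^2,Nb))$ for all sizes.

---

# Supplemental Materials

## S1 Proof

A kernel $\Psi(x,y)$ on a product of two probability spaces is regarded as an operator between their $L^2$ spaces. We write $\|\Psi\|$, $\|\Psi\|_2$ and $\|\Psi\|_*$ for its operator, Hilbert–Schmidt and nuclear norms. A kernel $f(x)+g(y)$ is called *separable*.

### S1.1 Proof of the Bound for One Term

Let $\gamma(\Phi)$ be the infimum of $\sup_x\|\phi(x)\|\cdot\sup_y\|\psi(y)\|$ over measurable factorizations $\Phi(x,y)=\sum_m\phi_m(x)\psi_m(y)$ with $\phi(x),\psi(y)\in\ell^2(\mathbb C)$. For a real kernel $G$, put

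$$\ell(G)=2\log\gamma(\mathrm e(G))\ \ge0 .$$

Taking tensor products of factorizations gives $\gamma(\Phi\Phi')\le\gamma(\Phi)\gamma(\Phi')$ for pointwise products. Hence $\ell(G+G')\le\ell(G)+\ell(G')$. The value of $\ell$ is unchanged if we negate $G$ or add an integer-valued or separable kernel. It cannot increase under a substitution $x\mapsto u(x)$, $y\mapsto v(y)$. Finally,

$$|\mathbb E\,\Psi\Phi|\le\|\Psi\|\,\gamma(\Phi),\tag{S1}$$

because $|\mathbb E\,\Psi\Phi|\le\|\Psi\|\sum_m\|\phi_m\|_{L^2}\|\psi_m\|_{L^2}$, to which we apply Cauchy–Schwarz.

We use Selberg's majorant (Montgomery 1994, Chapter 1). For an arc of $\mathbb R/\mathbb Z$ of length $\beta<1$ and an integer $h\ge1$, there is a real trigonometric polynomial of degree at most $h-1$ that dominates the indicator of the arc and has mean $\beta+1/h$.

**Lemma 1.** *Let $u$ and $v$ range over $P$ and $Q$ consecutive integers, and let $|\alpha|PQ\le T$ with $T>0$. Then*

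$$\gamma(\mathrm e(\alpha uv))\le\min\big(1+\sqrt T,\ e^{\pi T/2}\big).$$

*Proof.* Translating $u$ or $v$ changes $\alpha uv$ by a separable kernel. For the second bound, translate so that $|u|\le P/2$ and $|v|\le Q/2$. The power series of the exponential then gives $\gamma\le\sum_m(\pi T/2)^m/m!$.

For the first bound, translate so that $0\le u<P$, and put $\beta=T/P$. If $\beta\ge1$, factoring through the indicator vector of $u$ gives $\gamma\le\sqrt P\le\sqrt T$. Otherwise $\theta=\alpha v$ lies in an arc of length $\beta$. The majorant of this arc is nonnegative, so by the Fejér–Riesz theorem it equals $|R|^2$ for some $R(\theta)=\sum_{m=0}^{h-1}r_m\mathrm e(m\theta)$. Thus $|R|\ge1$ on the arc and $\sum|r_m|^2=\beta+1/h$. With $r_m=0$ for other $m$,

$$\mathrm e(u\theta)=\sum_{m=0}^{P+h-2}r_{m-u}\,\frac{\mathrm e(m\theta)}{R(\theta)} .$$

Therefore $\gamma^2\le(\beta+1/h)(P+h-1)$. For $h=\lceil\sqrt{P/\beta}\,\rceil$ this is at most $(1+\sqrt{\beta P})^2$. ∎

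**Lemma 2.** *Every scheme satisfies $\sum_{j\in\mathbb Z}\ell(2^jG)\le\sum_k(c_k+11.8)$.*

*Proof.* By the properties of $\ell$, it suffices to treat one term $suv$, with $u,v$ free variables of $p\le q$ bits. The numbers $2^js$ are $m/2^d$, $d\in\mathbb Z$, for a fixed integer $m$ with $|m|\le2^t$.

If $d\le0$, the kernel is integer-valued and $\ell=0$.

If $1\le d\le q+t$, the phase depends on $u$ only modulo $2^d$, so it has at most $2^{\min(d,p)}$ distinct rows. Factoring through the indicator of the row gives $\ell\le\min(d,p)$. These bounds sum to $p(q+t)-p(p-1)/2$.

If $d>q+t$, apply Lemma 1 with $T=2^i$, where $i=p+q+t-d\le p-1$. We obtain

$$\ell\le\begin{cases}i+2\log(1+2^{-i/2}),&0\le i\le p-1,\\ 2\log(1+2^{-1/2}),&i=-1,\\ \pi2^i/\ln2,&i\le-2.\end{cases}$$

The summands $i$ add up to $p(p-1)/2$. The rest is at most

$$2\sum_{i\ge0}\log(1+2^{-i/2})+2\log(1+2^{-1/2})+\frac{\pi}{2\ln2}<7.9+1.55+2.27<11.8 .$$

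The total is less than $p(q+t)+11.8$. ∎

### S1.2 Proof of Theorem 1

Give $x,y$ the uniform distributions, and let $1\le j\le a+b$. In one coordinate, the residues of $x$ and $y$ modulo $2^j$ are uniform on sets of sizes $2^{\min(a,j)}$ and $2^{\min(b,j)}$. The Fourier matrix of order $2^j$ has spectral norm $2^{j/2}$. So the kernel $\mathrm e(xy/2^j)$ has squared operator norm at most $2^{j-\min(a,j)-\min(b,j)}$.

Operator norms multiply over the $n$ coordinates. Applying (S1) with $\Phi=\mathrm e(2^{-j}G)$ and $\Psi=\overline\Phi$ gives

$$\ell(2^{-j}G)\ge n\big(\min(a,j)+\min(b,j)-j\big).$$

The right side sums to $nab$ over $1\le j\le a+b$, and Lemma 2 finishes the proof. ∎

### S1.3 Proof of Theorem 2

For large $n$, the error of a scheme can be large enough to change the phase completely. We therefore control its nuclear norm instead of its pointwise size.

**Lemma 3.** *Let $x,y$ be independent standard Gaussian vectors conditioned on sets $A,B$ with $\Pr(A)\Pr(B)\ge2^{-h}$. Suppose that $\sigma_i\ge0$ and that, almost surely and up to a separable kernel,*

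$$F(x,y):=\sum_i\sigma_ix_iy_i=G(x,y)+\langle\xi(x),\eta(y)\rangle ,$$

*where $\xi,\eta$ are real vectors with $\mathbb E\|\xi\|^2,\mathbb E\|\eta\|^2\le\nu$. Then for every $\lambda>0$, with $\kappa=2\pi\lambda$,*

$$\sum_i\log^+(\kappa\sigma_i)\le h+\ell(\lambda G)+2.9\,\kappa\nu .$$

*Proof.* By Plancherel's theorem, the kernel $\mathrm e(\mu xy)$ has norm $\mu^{-1/2}$ for Lebesgue measure. The Gaussian density is at most $(2\pi)^{-1/2}$, so for Gaussian measure its squared norm is at most $\min(1,1/(2\pi\mu))$. Conditioning multiplies the squared norm by at most $2^h$. Hence

$$\|\mathrm e(-\lambda F)\|^2\le2^h\prod_i\max(1,\kappa\sigma_i)^{-1}.$$

Absorb the separable kernel into $G$, and define

$$\Gamma=\exp\big(i\kappa\langle\xi,\eta\rangle-\kappa\|\xi\|^2/2-\kappa\|\eta\|^2/2\big).$$

The vector $(\kappa^{m/2}\xi^{\otimes m}/\sqrt{m!})_{m\ge0}$ has norm $e^{\kappa\|\xi\|^2/2}$. Expanding the exponential therefore shows that $\gamma(\Gamma)\le1$. By Jensen's inequality and (S1),

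$$e^{-\kappa\nu}\le\mathbb E\,e^{-\kappa(\|\xi\|^2+\|\eta\|^2)/2}=\mathbb E\big[\mathrm e(-\lambda F)\,\mathrm e(\lambda G)\,\Gamma\big]\le\|\mathrm e(-\lambda F)\|\,\gamma(\mathrm e(\lambda G)).$$

Take $2\log$ of both sides and use $2/\ln2<2.9$. ∎

By its SVD, a kernel $E$ of finite rank has the form $\langle\xi,\eta\rangle$ with $\nu=\|E\|_*$.

*Proof of Theorem 2.* After a linear change of variables, $x,y$ are standard Gaussian and the target is $F=\sum_i\sigma_ix_iy_i$. This expression is an SVD of $F$. Put

$$G_0=\sum_ks_k(u_k-\mathbb Eu_k)(v_k-\mathbb Ev_k).$$

This is the projection of $G$ onto the orthogonal complement of the separable kernels, and $F$ lies in that complement. So $\|F-G_0\|_2^2\le D(\tau)$, and $G_0$ has rank at most $K$.

Write $F=F_\tau+R$, where $F_\tau=\sum_i(\sigma_i-\tau)_+x_iy_i$. Then

$$\|R\|_2^2=D(\tau),\qquad\|R\|\le\tau,\qquad\langle F_\tau,R\rangle=\tau\|F_\tau\|_*.$$

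For $E=F_\tau-G_0$ we have $\|E+R\|_2^2\le\|R\|_2^2$. It follows that

$$\|E\|_2^2\le-2\langle E,R\rangle\le2\tau\big(\|G_0\|_*-\|F_\tau\|_*\big).\tag{S2}$$

We now split $E$ as in Recht, Fazel, and Parrilo (2010). Let $P,Q$ be the projections onto the column and row spaces of $G_0$, and let $E'=P^\perp EQ^\perp=P^\perp F_\tau Q^\perp$. Passing to diagonal blocks does not increase the nuclear norm, so

$$\|F_\tau\|_*\ge\|G_0+PEQ\|_*+\|E'\|_*\ge\|G_0\|_*-\sqrt K\|E\|_2+\|E'\|_* .$$

Together with (S2), this gives $\|E'\|_*\le\sqrt K\|E\|_2-\|E\|_2^2/(2\tau)$. The kernel $E-E'$ has rank at most $2K$ and Hilbert–Schmidt norm at most $\|E\|_2$. Hence

$$\|E\|_*\le(1+\sqrt2)\sqrt K\|E\|_2-\frac{\|E\|_2^2}{2\tau}\le\frac{(1+\sqrt2)^2}{2}\tau K\le3\tau K .$$

Lemma 3, applied to $F_\tau$ with $h=0$, $\lambda=2^j$ and $\kappa=2\pi2^j$, now gives

$$\sum_i\log^+\!\big(\kappa(\sigma_i-\tau)_+\big)\le\ell(2^jG)+8.7\,\kappa\tau K .$$

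Sum over all $j$ with $\kappa\tau\le1/8$. These values of $\kappa\tau$ add up to at most $1/4$. By Lemma 2, the right sides add up to at most $\sum_k(c_k+11.8+2.175)$.

The largest of these $\kappa$ exceeds $1/(16\tau)$. For that $\kappa$ and any $b_i\ge5$, we have $\log(\kappa(\sigma_i-\tau))\ge b_i-5$. The left sides therefore add up to at least

$$\sum_i\sum_{m\ge0}(b_i-5-m)_+\ge\frac12\sum_i(b_i-5)_+^2 .\qquad∎$$

### S1.4 Proof of Theorem 3

Put $\tau=2^{-b}$. The tags divide the input space into at most $2^H$ sets of the form $A\times B$. Those of probability at least $2^{-H-1}$ have total probability at least $1/2$. On one of them, the conditional mean squared error is therefore at most $2n\tau^2$. Condition on this set, so that the gain and the scales are constant.

Let $E$ be the projection of $\langle x,y\rangle-\alpha G$ onto the orthogonal complement of the separable kernels. It has rank at most $K+n$, so

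$$\|E\|_*\le\tau\sqrt{2n(K+n)}\le\tau(K+3n)/2.$$

Apply Lemma 3 to $\alpha G$, with $h=H+1$ and $\lambda=2^j/|\alpha|$. If $\kappa\tau\le1/8$, then $1+2.9\kappa\tau\cdot3n/2\le2n$, and we obtain

$$n\big(\log\kappa-2-H/n\big)_+\le\ell(2^jG)+1.45\,\kappa\tau K .$$

The positive part is allowed because the right side is nonnegative. The largest admissible $\kappa$ has $\log\kappa>b-4$. Summing over $j$ as in Section S1.3 proves the theorem. ∎

### S1.5 Proof of Theorem 4

We treat one coordinate at a time.

*Part 1.* Fix an integer $m$ that is large compared with $w/\delta$, and let $D=(m+w-2)!$. Let $B=2^{q-c}$, where the integer $c$ is sufficiently large in terms of $m$ and $w$. Write $x=Dx'+\rho$ with $0\le\rho<D$, and expand

$$x'=\sum_ix_iB^i,\qquad y=\sum_jy_jB^j.$$

These expansions have $d_x=\lceil a/(q-c)\rceil$ and $d_y=\lceil b/(q-c)\rceil$ digits, and digits with other indices are zero. The product $\rho y$ takes $d_y$ terms.

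For $Dx'y$, partition the pairs $(i,j)\in\mathbb Z^2$ into the tiles

$$i_0\le i<i_0+m,\qquad l_0\le i+j<l_0+w\qquad(i_0\in m\mathbb Z,\ l_0\in w\mathbb Z).$$

For one tile, define two polynomials and a linear functional by

$$P(z)=\sum_{r=0}^{m-1}x_{i_0+r}z^{m-1-r},\qquad Q(z)=\sum_{r=0}^{w-1}B^rz^r,\qquad L(z^r)=y_{l_0-i_0-m+1+r}.$$

The tile contributes $DB^{l_0}L(PQ)$. Let $\Lambda_k$ be the Lagrange polynomials for the nodes $0,\dots,m+w-2$. Each $D\Lambda_k$ has integer coefficients, and

$$DB^{l_0}L(PQ)=\sum_{k=0}^{m+w-2}\big[B^{l_0}Q(k)\big]\cdot P(k)\cdot L(D\Lambda_k).$$

The operand $P(k)$ depends only on $x$, and $L(D\Lambda_k)$ only on $y$. Both are integers of size $O_{m,w}(B)$, hence of magnitude less than $2^{q-1}$. Also $|Q(k)|\le(2(m+w)B)^{w-1}\le2^{(w-1)q}$, so the scale has the required length.

Each tile has $mw$ points and bounded diameter. As $d_x,d_y\to\infty$, the number of terms is therefore

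$$(1+o(1))\,\frac{m+w-1}{m}\cdot\frac{d_xd_y}{w}.$$

This proves part 1 once $C$ is large. For signed inputs, run the scheme on the magnitudes and multiply each operand by the sign of its input.

*Rounding.* Let $b\ge1$ be an integer, and let $x,y$ be independent centered Gaussians of variance at most 1. Clip each to $[-b-3,b+3]$ and round toward zero to a multiple of $2^{-b-3}$, obtaining $\tilde x,\tilde y$. Since $\mathbb E(|x|-R)_+^2\le e^{-R^2/2}$ for $R\ge0$, we have $\|x-\tilde x\|_{L^2}\le2^{-b-2}$. Thus

$$\|xy-\tilde x\tilde y\|_2\le2^{-b-1},\tag{S3}$$

and $2^{b+3}\tilde x$ and $2^{b+3}\tilde y$ are integers of $b+O(\log(b+1))$ bits.

*Part 2.* Apply part 1 to these integers, but omit every tile in which all pairs satisfy $B^{i+j}\le2^b/(DB^2d_xd_y)$. The integer product changes by at most $2^b$, so $\tilde x\tilde y$ changes by at most $2^{-b-6}$. The root-mean-square error is then at most $2^{-b}$. As $b/q\to\infty$, the omitted tiles form a fraction $1/2-o(1)$ of all tiles.

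Now write the target as $\sum_i\sigma_ix_iy_i$ and discard the directions with $b_i=0$. In each other direction, write $\sigma_i=2^{j}\theta$ with $1/2<\theta\le1$. Apply the scheme above to $\theta x_i$ and $y_i$ with $b=\lceil b_i\rceil+1$, and multiply its scales by $2^j$. The mean squared error in this direction is at most $\tau^2$. The errors in different directions are independent, and each has mean zero because it is odd in $x_i$. Their sum has mean square at most $D(\tau)$. ∎

### S1.6 Proof of Theorem 5

The lower bound is Theorem 1 with $c_k=4+2t$. For the upper bound, we use Chinese remaindering and factor the matrix of carries. The factoring lemma is close in spirit to the bound of Hambardzumyan, Lovett, and Shirley (2025) on signed rectangle rank.

**Lemma 4.** *Let $Z$ be an integer matrix of rank $d$ whose entries have magnitude at most $L$, where $L\ge\max(d,2)$ is an integer. Then $Z$ is a sum of at most $3d$ outer products of integer vectors with entries of magnitude at most $L^5$.*

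*Proof.* Assume $d\ge1$, and choose columns $z_1,\dots,z_d$ that span the largest volume. By Cramer's rule, every column has coordinates in $[-1,1]$ in this basis. Let $\mathcal L$ be the lattice generated by all columns, and $\mathcal L_0$ the lattice generated by the chosen ones. Restricting to $d$ independent rows embeds $\mathcal L$ in $\mathbb Z^d$. Hence $|\mathcal L/\mathcal L_0|\le d!\,L^d\le L^{2d}$.

The quotient is a product of $d$ cyclic groups, of orders $n_1,\dots,n_d$. Expand the exponents in each group in base $L^2$. This gives at most $\sum_i\lceil\log_{L^2}n_i\rceil\le2d$ elements $g_i$ such that every class equals $\sum_i\beta_ig_i$ with integers $0\le\beta_i<L^2$.

Represent each $g_i$ by a vector of $\mathcal L$ whose coordinates in the chosen basis lie in $[0,1)$. Its entries are integers of magnitude at most $dL$. Every column now equals $\sum_i\beta_ig_i+\sum_l\alpha_lz_l$, with integers $|\alpha_l|\le1+2dL^2\le L^5$. ∎

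Let $T(m)$ be the least number of ternary terms that represent $xy$ exactly for integers $|x|,|y|\le2^m$, with no offsets and with integer scales of magnitude at most $2^{4m}$. Long multiplication gives $T(m)\le(m+1)^2$.

For large $m$, take the first primes $\pi_1,\dots,\pi_d$, stopping when their product $M$ reaches $4^m$. Chebyshev's estimates give $\pi_d=O(m)$ and $d=O(m/\log m)$, so $M\le2^{3m}$. Put

$$u_k=x\,(M/\pi_k)^{-1}\bmod\pi_k,\qquad v_k=y\bmod\pi_k .$$

By the Chinese remainder theorem,

$$xy=\sum_{k=1}^d\frac M{\pi_k}\,u_kv_k-M\,Z(x,y)$$

for an integer matrix $Z$. The identity shows that $Z$ has rank at most $d+1$ and entries of magnitude at most $d\pi_d+1=O(m^2)$.

By Lemma 4, $xy$ is a sum of $O(m/\log m)$ products with integer scales of magnitude at most $M$. Their operands have magnitude at most $2^{m'}$, where $m'=\Theta(\log m)$. Expand each of these products with $T(m')$ ternary terms. For large $m$, the resulting scales have magnitude at most $2^{3m+4m'}\le2^{4m}$. Thus

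$$T(m)/m\le O(1)\cdot T(m')/m'.$$

The recursion reaches a constant in $O(1+\log^*m)$ steps, so $T(m)\le2^{O(1+\log^*m)}m$.

For $t\ge4$, slice both inputs into pieces of $m=\lfloor t/4\rfloor$ bits. This gives $\lceil a/m\rceil\lceil b/m\rceil T(m)$ terms per coordinate, with scales of length $t$. For $t<4$, use long multiplication. Signs are handled as in Section S1.5. ∎

### S1.7 Proof of Theorem 6

Write $\Delta=W-U\operatorname{diag}(S)V$. We use two standard facts (Vershynin 2018).

- If $N/n$ is sufficiently large, all singular values of $X$ lie in $[0.9\sqrt N,1.1\sqrt N]$, except with probability $2e^{-\Omega(N)}$.
- By Sudakov's inequality, the ellipsoid $\{Pc:\|c\|\le1\}$ can be covered by at most $\exp(C_0\|P\|_F^2/\rho^2)$ Euclidean balls of radius $\rho$, where $C_0$ is absolute.

By the first fact, in part 1 we may assume $N^2n/2\le\|W\|_F^2\le2N^2n$.

**Part 1, upper bound.** Round the entries of $X,Y$ as in (S3), with $2b$ in place of $b$. Then $\mathbb E\|W-\tilde X\tilde Y^\top\|_F^2\le N^2n\,4^{-2b-1}$. By Markov's inequality, the relative error exceeds $2^{-b}$ with probability at most $4^{-b}$. The rounded entries have $O(b)$ bits, so Theorem 5 gives an exact TSVD of $\tilde X\tilde Y^\top$ of the stated size for each $t\le b$.

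**Part 1, lower bound.** A scale of length $t$ is a sum of at most $t+1$ signed powers of two. It therefore suffices to rule out a TSVD with scales of length 0 and $K=\lfloor nb^2/1000\rfloor$ terms, padding with zero terms if necessary. Put $m=80K$. For large $b$, we have $K\ge n$ and $m\le nb^2\le N/3$.

*Step 1: a property of the sample.* This step is a sample compression argument in the sense of Littlestone and Warmuth (1986). Let $x_i$ be the rows of $X$. For a set $I$ of $m$ indices and vectors $u_l\in\{0,\pm1\}^K$, $l\in I$, define

$$A=\Big\{\sum_{l\in I}c_lx_l\ :\ \|c\|\le1,\ \sum_{l\in I}c_lu_l\in\{0,\pm1\}^K\Big\}.$$

For fixed $I$ and $(u_l)$, this set is independent of the rows outside $I$. Put $\beta=2^{-6}3^{-2Km/N}$. The probability that some such $A$ has Gaussian measure less than $\beta$, yet contains at least $N/2$ rows outside $I$, is at most

$$2^N\cdot3^{Km}\cdot2^N\beta^{N/2}=2^{-N}.$$

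Exclude this event and the corresponding event for $Y$. All the excluded events together have probability at most $2^{-b}$. Suppose now that the TSVD exists.

*Step 2: a small submatrix.* Let $u_i$ be row $i$ of $U$, and let $z_i=(x_i,u_i)\in\mathbb R^{n+K}$. Call $i\notin I$ *covered* if $z_i=\sum_{l\in I}c_lz_l$ with $\|c\|\le1$.

Take any $m+1$ of these vectors as the rows of a matrix $Z$, and let $\Pi$ be the orthogonal projection onto its column space. From $\Pi Z=Z$ and $\Pi^2=\Pi$,

$$(1-\Pi_{ii})z_i=\sum_{l\ne i}\Pi_{il}z_l,\qquad\sum_{l\ne i}\Pi_{il}^2=\Pi_{ii}(1-\Pi_{ii}).$$

So $i$ is covered by the other $m$ indices whenever $\Pi_{ii}\le1/2$. Since $\operatorname{tr}\Pi\le2K$, this fails for at most $4K$ indices.

For a uniformly random $I$, the expected fraction of uncovered indices outside $I$ is therefore at most $4K/(m+1)<1/20$. That fraction exceeds $1/4$ with probability at most $1/5$. The same holds for an independent random set $J$ of $m$ columns. Moreover, $\mathbb E\|\Delta_{IJ}\|_F^2\le2m^2n4^{-b}$.

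Since $1/5+1/5+1/2<1$, there are $I,J$ that cover at least $\frac34(N-m)\ge N/2$ rows and columns, respectively, and satisfy $\|\Delta_{IJ}\|_F\le2m\sqrt n\,2^{-b}$. Consequently,

$$\|\Delta_{IJ}\|_*\le\sqrt m\,\|\Delta_{IJ}\|_F\le2n^2b^32^{-b},\tag{S4}$$

where the norms are the ordinary matrix norms. Every covered row lies in $A$. By Step 1, both $A$ and the corresponding set $B$ for the columns have Gaussian measure at least $\beta$.

*Step 3: extension to a scheme.* For $x\in A$, let $u(x)$ be the first ternary vector, in a fixed order, that witnesses $x\in A$. Let $c(x)$ be the corresponding coefficient vector of least norm. Define $v(y)$ and $c'(y)$ on $B$ in the same way, and put $G=\sum_ks_ku_k(x)v_k(y)$. By bilinearity,

$$\langle x,y\rangle-G(x,y)=c(x)^\top\Delta_{IJ}\,c'(y).$$

Write $\Delta_{IJ}=P^\top Q$ with $\|P\|_F^2=\|Q\|_F^2=\|\Delta_{IJ}\|_*$, and put $\rho^2=n2^{-b/2}$. By (S4) and Sudakov's inequality, for large $b$ the vectors $Pc(x)$ lie in at most $2^n$ balls of radius $\rho$. The same is true of $Qc'(y)$.

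Shrink $A$ and $B$ to subsets of measure at least $\beta2^{-n}$ that each correspond to one ball. Subtracting the centers changes the error by a separable kernel. Lemma 3 now applies with $\nu=\rho^2$ and

$$h=2\log(1/\beta)+2n\le14n+nb/1000 .$$

For $0\le j\le b/2$ we have $2.9\cdot2\pi2^j\nu\le19n$, and hence

$$\ell(2^jG)\ge n\,(j-33-b/1000).$$

For large $b$, these bounds sum to at least $nb^2/10$. Lemma 2 bounds the same sum by $16K\le0.016\,nb^2$, a contradiction.

**Part 2, upper bound.** Rounding the entries of $W$ to $b+O(\log N)=O(b)$ bits on a dyadic grid meets the error requirement. Each of the $O(b)$ signed bit planes has $N$ ternary columns, which gives $O(Nb)$ terms. Alternatively, write $W=AB^\top$, where $B$ has $n$ orthonormal columns. Round both factors to $b+O(\log N)$ bits and use long multiplication. This gives $O(nb^2)$ terms.

**Part 2, lower bound.** Let $\alpha,\beta$ be independent and uniform in $\{0,1\}^N$, and put $\Psi_j(\alpha,\beta)=\mathrm e(2^j\alpha^\top W\beta)$. With independent copies $\alpha',\beta'$,

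$$\|\Psi_j\|^4\le\operatorname{tr}(\Psi_j\Psi_j^*)^2=\mathbb E\,\mathrm e\big(2^j(\alpha-\alpha')^\top W(\beta-\beta')\big).$$

For nonzero integer vectors $z,z'$,

$$\mathbb E_W\,\mathrm e(2^jz^\top Wz')=\big(1+4\pi^24^j\|z\|^2\|z'\|^2\big)^{-n/2}\le2^{-nj}.$$

Put $\mu=\min(N,nb/4)$. For $b/4\le j\le b/2$, it follows that $\mathbb E_W\|\Psi_j\|^4\le2^{1-N}+2^{-nj}\le3\cdot2^{-\mu}$.

By Markov's inequality, two things hold except with probability $3\cdot2^{-\mu/2}+2^{-b/4}\le1/N$. First, the average of $\|\Psi_j\|^4$ over these $j$ is at most $2^{-\mu/2}$. By Jensen's inequality, the average of $-2\log\|\Psi_j\|$ is then at least $\mu/4$. Second, $\|W\|_F\le2^{b/8}N^{3/2}$.

Given a TSVD with $K$ terms and scales of length 0, put $G(\alpha,\beta)=\alpha^\top U\operatorname{diag}(S)V\beta$. This is a scheme whose operands are integers in $[-N,N]$. For the same $j$,

$$|2^j\alpha^\top\Delta\beta|\le2^{b/2}N\|\Delta\|_F\le2^{-3b/8}N^{5/2}\le1/6 .$$

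Thus $\operatorname{Re}\mathbb E[\overline{\Psi_j}\,\mathrm e(2^jG)]\ge1/2$, and (S1) gives $\ell(2^jG)\ge-2\log\|\Psi_j\|-2$. There are at least $b/5$ such $j$. By Lemma 2,

$$K\big(\lceil\log(2N+1)\rceil^2+12\big)\ge\frac b5\Big(\frac\mu4-2\Big).$$

For large $N$, the right side is at least a constant times $\min(nb^2,Nb)$. ∎
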